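\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\SO}{\mathrm{SO}}
\allowdisplaybreaks

\begin{document}
\title{The Exact Dimension-Free Rate of Linear Formation Control with Unknown Directions and General Coupling Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the linear displacement-based formation protocol on switching signed digraphs, when each local frame is misaligned by an unknown, time-varying rotation of angle at most $\theta\le\pi/2$. Li, Tang, Fan and Huang asserted that the planar protocol tolerates all angles in $(-\pi/2,\pi/2]$ on neighbor shared graphs with small negative weights. We show that this is false and replace it with a sharp theorem on $\SO(n)$. If the coupling matrices have ergodic coefficient at most $\eta<1$ and absolute row sums at most $\nu$, then a step of length $h$ multiplies the radius of the formation error by at most
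$\rho=\sqrt{1-2h\cos\theta+h^2}+h\eta+h(\nu-\eta)\sin\theta$.
No smaller exponential rate holds for all numbers of agents and all dimensions. For the graphs of Li et al., with positive weights at least $\alpha$ and total negative weight at most $\beta<\alpha/2$ per agent, the critical angle is $\sqrt{2(\alpha-2\beta)}+O(\alpha)$ in every dimension, including the plane. We also prove a square-root law for graphs that are connected only over time windows. Its constant is sharp as the mixing per window tends to zero.
\end{abstract}

\begin{IEEEkeywords}
Unknown direction, general coupling coefficients, formation control, ergodic coefficient, joint spectral radius
\end{IEEEkeywords}

\section{Introduction}
In displacement-based formation control, each agent moves according to a weighted sum of its displacement errors relative to its neighbors \cite{Oh}. The protocol is linear and needs no memory, but it presumes that all agents share an orientation. Compass errors violate this premise \cite{Meng}. Recent designs compensate constant sensor biases by local estimators \cite{Marina}, or dispense with a common orientation by exchanging scalars \cite{Zhao}. This paper asks how much misalignment the linear protocol itself tolerates when the misalignment may change at every step.

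For a fixed graph, much is known about rotated control directions. Pavone and Frazzoli \cite{Pavone} treated a common rotation on a directed cycle, and Ren \cite{Ren} found the critical common angle for a digraph from its Laplacian spectrum. On a connected undirected graph in continuous time, different agents may have arbitrary angles smaller than $\pi/2$, as shown by Ahn, Trinh and Lee \cite{Ahn} and by Li, Li and Rajan \cite{Rajan}. For time-invariant agents on a fixed digraph, Wang, Chen and Qiu \cite{Wang} gave conditions in terms of the essential phase of the Laplacian. These results use the spectrum or a quadratic form of a single Laplacian, and they do not cover arbitrary switching.

Switching digraphs with negative weights can be handled by general stochastic matrices when the frames are aligned \cite{Chen}. The closest work to ours is that of Li, Tang, Fan and Huang \cite{Li}, who combined such graphs with unknown time-varying planar rotations and proposed $\SO(3)$ for further study. Their Theorem 1 asserts exponential convergence of $N$ agents for all angles in $(-\pi/2,\pi/2]$ and sampling intervals up to $1/(2N)$. Section~\ref{sec:ex} gives a constant network that meets their hypotheses and diverges at $15^\circ$. A bound on the angle is therefore unavoidable, and the problem is to find the right one.

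We follow the contractive set viewpoint of \cite{Li}, but replace polytopes by the smallest Euclidean ball containing the position errors. Rotations do not enlarge a ball. We show that a general stochastic matrix shrinks this ball and moves its center by a controlled amount, and that the resulting estimate can be attained at many consecutive steps.

The contributions are as follows. 1) For coupling matrices with given bounds on the ergodic coefficient and the absolute row sums, we find the best rate valid for all numbers of agents and all dimensions. This gives a necessary and sufficient condition on the angle and the sampling interval for such uniform convergence (Theorem~\ref{th1}). 2) For the graphs of \cite{Li}, we prove convergence on $\SO(n)$ under an explicit angle bound, with a sampling interval and a rate independent of $N$. The angle bound is optimal up to $O(\alpha)$ already in the plane, where $\alpha$ is the lower bound on the positive weights (Theorem~\ref{th2}). 3) We replace the neighbor shared condition by connectivity over time windows, and determine the tradeoff between misalignment and negative weights to leading order in the mixing per window (Theorem~\ref{th3}). In a fixed dimension with unequal rotations, we bound the worst-case rate from both sides but do not determine it exactly.

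Section II sets up the problem. Section III presents the results, Section IV gives an example, and Section V concludes. Section VI contains the proofs of the lemmas.

\emph{Notation}: $|\cdot|$ is the Euclidean norm or the modulus, $\ii$ is the imaginary unit, and $t_\pm=\max\{\pm t,0\}$. The standard basis of $\R^n$ is $\mathbf e_1,\dots,\mathbf e_n$. For $x,z\in(\R^n)^N$, put $\langle z,x\rangle=\sum_i\langle z^i,x^i\rangle$ and $\|z\|_1=\sum_i|z^i|$. A matrix $S\in\R^{N\times N}$ acts by $(Sx)^i=\sum_jS^{ij}x^j$. Throughout, $n\ge2$ and $0<\theta\le\pi/2$. The set of rotations of angle at most $\theta$ is
\[
\SO_\theta(n)=\{R\in\SO(n):\langle u,Ru\rangle\ge|u|^2\cos\theta\ \text{ for all }u\in\R^n\}.
\]

\section{Preliminaries and problem formulation}
\subsection{Some preliminaries}
A signed digraph has real weights $a^{ij}$, $i\ne j$, where $a^{ij}\ne0$ means that agent $i$ senses agent $j$. Its Laplacian is given by $(\mathcal Lx)^i=\sum_ja^{ij}(x^i-x^j)$. We write $\mathcal L=\mathcal L^+-\mathcal L^-$, where $\mathcal L^\pm$ is the Laplacian of the weights $(a^{ij})_\pm$. The graph is \emph{neighbor shared} if for all $i\ne l$ there is $j\notin\{i,l\}$ with $a^{ij}>0$ and $a^{lj}>0$.

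A real square matrix is \emph{general stochastic} if its rows sum to one. Its \emph{ergodic coefficient} is $\eta(S)=\frac12\max_{i,l}\sum_j|S^{ij}-S^{lj}|$. For $0\le\eta<1\le\nu$, let $\mathbb S(\eta,\nu)$ be the set of general stochastic matrices with $\eta(S)\le\eta$ and $\max_i\sum_j|S^{ij}|\le\nu$.

The \emph{radius} of $x\in(\R^n)^N$ is
\begin{equation}\label{eq:r}
r(x)=\min_{c\in\R^n}\max_i|x^i-c|=\max\Big\{\langle z,x\rangle:\ \sum_iz^i=0,\ \|z\|_1\le1\Big\}.
\end{equation}
It is a norm on configurations modulo common translations, and the second expression is the usual duality for a quotient norm. Also, $r(x)\le\max_{i,j}|x^i-x^j|\le2r(x)$.

The \emph{joint spectral radius} of a bounded set $\mathcal M$ of linear maps on a finite-dimensional space is $\lim_k\sup_{M_j\in\mathcal M}\|M_k\cdots M_1\|^{1/k}$. Expanding products shows that it does not change when $\mathcal M$ is replaced by $\operatorname{conv}(\mathcal M\cup-\mathcal M)$. By the Berger--Wang theorem \cite{BW}, it equals the supremum, over all $k$ and all products of length $k$, of the $k$-th root of the spectral radius of the product.

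\subsection{Problem formulation}
We use the model of \cite{Li} in $\R^n$. Agent $i$ has position $p^i_k$, desired position $d^i$, and an unknown misalignment $R^i_k\in\SO_\theta(n)$. With sampling intervals $h_k>0$,
\[
p^i_{k+1}=p^i_k+h_k\sum_ja^{ij}_k(R^i_k)^T\big(p^j_k-p^i_k-(d^j-d^i)\big).
\]
Put $x^i_k=p^i_k-d^i$, $Q^i_k=(R^i_k)^T\in\SO_\theta(n)$ and $S_k=I-\mathcal L_k$. The error system is
\begin{equation}\label{eq:sys}
x^i_{k+1}=(I-h_kQ^i_k)x^i_k+h_kQ^i_k(S_kx_k)^i.
\end{equation}
A \emph{network} is a choice of $N$, $n$, the weights and the rotations. The formation is \emph{achieved exponentially} if there are $C$ and $\lambda<1$ with $r(x_k)\le C\lambda^kr(x_0)$ for all $k$ and $x_0$. The network \emph{diverges} if $r(x_k)$ is unbounded for some $x_0$. Each theorem below uses one of the following assumptions.

\begin{assumption}\label{as1}
$S_k\in\mathbb S(\eta,\nu)$ for all $k$.
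\end{assumption}

\begin{assumption}[the graphs of \cite{Li}]\label{as2}
Let $0<\alpha\le1/2$ and $0\le\beta<\alpha/2$. At every step the graph is neighbor shared, each positive weight is at least $\alpha$, and $\sum_j(a^{ij}_k)_+\le1-\alpha$ and $\sum_j(a^{ij}_k)_-\le\beta$ for all $i$.
\end{assumption}

\begin{assumption}\label{as3}
Let $T$ be a positive integer, $0<\gamma\le1/2$, $\sigma\ge0$ and $0<\delta<1$, with $\tau:=T\gamma/(1-\gamma)\ge1$. For all $i$ and $k$,
\[
h_k\sum_j(a^{ij}_k)_+\le\gamma,\qquad h_k\sum_j(a^{ij}_k)_-\le\sigma/T .
\]
The stochastic matrices $P_k=I-h_k\mathcal L_k^+$ satisfy $\eta(P_{(l+1)T-1}\cdots P_{lT})\le1-\delta$ for all $l\ge0$.
\end{assumption}

\begin{remark}
The analysis in \cite{Li} uses Assumption~\ref{as2} through its consequence $S_k\in\mathbb S(1-\alpha+2\beta,1+2\beta)$. Assumption~\ref{as1} is more general. It puts no lower bound on individual weights, and it admits large negative weights when $\nu$ is large.
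\end{remark}

\begin{remark}
Under Assumption~\ref{as3}, every single graph may be disconnected. Its last condition holds for some $T$ and $\delta$ if the positive numbers $h_ka^{ij}_k$ are bounded away from zero and the positive edges over each interval of some fixed length contain a directed spanning tree \cite{Moreau,Cao}. Merging windows ensures $\tau\ge1$.
\end{remark}

\section{Formation control with bounded misalignment and general topology}
Define
\begin{equation}\label{eq:rho}
g(h)=|e^{\ii\theta}-h|=\sqrt{1-2h\cos\theta+h^2},\qquad q=\eta+(\nu-\eta)\sin\theta,\qquad\rho(h)=g(h)+hq .
\end{equation}

\subsection{Technical analysis of enclosing balls}
We first describe how the rotations and the coupling matrices act on a ball. We then construct the networks that give the lower bounds.

\begin{proposition}\label{pr1}
For $Q\in\SO_\theta(n)$ and $h\ge0$, the Euclidean operator norms satisfy $\|I-hQ\|\le g(h)$, $\|Q-\cos\theta\,I\|\le\sin\theta$ and $\|Q-I\|\le\theta$.
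\end{proposition}
\begin{IEEEproof}
For a unit vector $u$, we have $|u-hQu|^2=|Qu-hu|^2=1-2h\langle u,Qu\rangle+h^2\le g(h)^2$. Moreover, $g(\cos\theta)=\sin\theta$ and $g(1)\le\theta$.
\end{IEEEproof}

The next lemma is a vector form of Dobrushin's inequality \cite{Dobrushin}. For the duality behind ergodic coefficients, see \cite{Gaubert,DePasquale}. The passage from scalars to vectors is the classical averaging argument of Marcinkiewicz and Zygmund \cite{MZ}.

\begin{lemma}\label{le1}
If $S\in\mathbb S(\eta,\nu)$ and $z\in(\R^n)^N$, then $\|S^Tz\|_1\le\eta\|z\|_1+(\nu-\eta)\big|\sum_iz^i\big|$.
\end{lemma}

\begin{lemma}\label{le2}
Let $S\in\mathbb S(\eta,\nu)$ and $|x^i|\le1$ for all $i$. There is $c\in\R^n$ with $|c|\le\nu-\eta$ and $|(Sx)^i-c|\le\eta$ for all $i$.
\end{lemma}
\begin{IEEEproof}
See Section~\ref{ap1} for both lemmas.
\end{IEEEproof}

Conversely, the factor $\rho(h_k)$ can be realized at each step at the cost of one dimension. Put $\Pi_k=\prod_{j<k}\rho(h_j)$.

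\begin{lemma}\label{le3}
Let $0\le k<n$ and $m\ge1$. Let $u_1,\dots,u_m$ be unit vectors in $\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_{n-k}\}$, with repetitions allowed, and let $N\ge3^k(m+1)-1$. There are a network satisfying Assumption~\ref{as1}, a state $x_0$ with $r(x_0)\le1$, and $c\in\R^n$, such that $x^l_k=c+\Pi_ku_l$ for $l=1,\dots,m$.
\end{lemma}
\begin{IEEEproof}
See Section~\ref{ap2}.
\end{IEEEproof}

For a constant interval $h$, let $\mathcal M_{N,n}$ be the set of one-step maps \eqref{eq:sys} allowed by Assumption~\ref{as1}, acting modulo translations. Let $\varrho_{N,n}$ be its joint spectral radius, and put $\varrho_n=\sup_N\varrho_{N,n}$. Thus $\varrho_n$ is the worst-case asymptotic rate in dimension $n$. The construction of Lemma~\ref{le3} can be restarted at a cost independent of $n$, which gives the following bound.

\begin{lemma}\label{le4}
If $N\ge3^n-1$, then $\varrho_{N,n}^{\,n}\ge h\nu\sin^2(\theta/2)\,\rho(h)^{n-1}$.
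\end{lemma}
\begin{IEEEproof}
See Section~\ref{ap3}.
\end{IEEEproof}

Our planar lower bounds use the rotating mode of cyclic pursuit \cite{Pavone,Ren}. Let $m$ be even, let $s$ be an integer with $0<s<m/2$, and let $a_0,a,w,b\ge0$. A \emph{wheel} consists of a hub and $m$ ring agents indexed modulo $m$. The hub gives weight $a_0$ to each ring agent. Ring agent $j$ gives weight $a$ to the hub, $w$ to agent $j+s$, and $-b$ to agent $j+s+m/2$. Every $R^i_k$ is the rotation by the same angle $\phi\in(0,\theta]$ in the first coordinate plane.

\begin{proposition}\label{pr2}
Put $\psi=2\pi s/m$. The wheel has a trajectory with $r(x_k)=\prod_{j<k}|\mu(h_j)|$, where
\begin{equation}\label{eq:mu}
\mu(h)=1+he^{-\ii\phi}\big[(w+b)e^{\ii\psi}-(a+w-b)\big].
\end{equation}
For $\phi=\theta$,
\begin{equation}\label{eq:sup}
\sup_{m,s}|\mu(h)|=|e^{\ii\theta}-h(a+w-b)|+h(w+b).
\end{equation}
\end{proposition}
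\begin{IEEEproof}
Identify the first coordinate plane with $\mathbb C$. Place the hub at $0$ and ring agent $j$ at $e^{2\pi\ii j/m}$. Since the ring positions sum to zero, \eqref{eq:sys} multiplies this configuration by $\mu(h_k)$. For \eqref{eq:sup}, note that $e^{\ii\theta}-h(a+w-b)$ has argument in $(0,\pi)$, and the available values of $\psi$ are dense in that interval.
\end{IEEEproof}

The last lemma treats a whole window. Over a weakly mixing window, the leading loss is quadratic in $\theta$, although each rotation differs from $I$ by order $\theta$.

\begin{lemma}\label{le5}
Let Assumption~\ref{as3} hold with $\chi:=\tau\theta^2\le1/40$. Let $\Psi$ be the transition map of \eqref{eq:sys} from step $lT$ to step $(l+1)T$, with the negative weights deleted. Then
\[
r(\Psi x)\le\big(e^{\chi/2}-\delta+10\,\delta^{3/4}\sqrt\chi\,\big)\,r(x).
\]
\end{lemma}
\begin{IEEEproof}
See Section~\ref{ap4}.
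\end{IEEEproof}

\subsection{The convergence of formation control}
We can now state the main result.

\begin{theorem}\label{th1}
Consider the networks that satisfy Assumption~\ref{as1}, with arbitrary $R^i_k\in\SO_\theta(n)$.
\begin{enumerate}
\item For all $N$, $n$ and $K$,
\begin{equation}\label{eq:main}
r(x_K)\le r(x_0)\prod_{k<K}\rho(h_k).
\end{equation}
\item If $n\ge K+1$ and $N\ge3^{K+1}-1$, then some network attains equality in \eqref{eq:main} with $r(x_0)=1$.
\item Let $h_k\equiv h$ and $\rho=\rho(h)$. In each dimension,
\[
\max\Big\{g(h)+h\eta,\ \ \rho\cdot\Big(\frac{h\nu\sin^2(\theta/2)}{\rho}\Big)^{1/n}\Big\}\le\varrho_n\le\rho .
\]
In particular, $\sup_n\varrho_n=\rho$. If $\rho>1$, then some periodic network diverges.
\item Let $h_k\equiv h$. All these networks achieve the formation exponentially, with common constants $C$ and $\lambda$ independent of $N$ and $n$, if and only if
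\begin{equation}\label{eq:iff}
\eta+(\nu-\eta)\sin\theta<\cos\theta\qquad\text{and}\qquad h<\frac{2(\cos\theta-q)}{1-q^2}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) The update commutes with translations and scalings. It therefore suffices to show that $|x^i_k|\le1$ for all $i$ implies $r(x_{k+1})\le\rho(h_k)$. Take $c$ from Lemma~\ref{le2}, and write $h=h_k$ and $Q=Q^i_k$. Then
\begin{equation}\label{eq:split}
x^i_{k+1}-h\cos\theta\,c=(I-hQ)x^i_k+hQ\big((S_kx_k)^i-c\big)+h(Q-\cos\theta\,I)c .
\end{equation}
By Proposition~\ref{pr1} and Lemma~\ref{le2}, the three terms have norms at most $g(h)$, $h\eta$ and $h(\nu-\eta)\sin\theta$. The point $h\cos\theta\,c$ does not depend on $i$, so $r(x_{k+1})\le\rho(h)$.

2) Apply Lemma~\ref{le3} with $k=K$, $m=2$ and $u_1=-u_2=\mathbf e_1$. Then $r(x_K)\ge\Pi_K$ and $r(x_0)\le1$, and \eqref{eq:main} forces equality in both.

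3) The upper bound follows from 1), and the second lower bound is Lemma~\ref{le4}. For the first lower bound, take wheels with $a_0=b=0$, $a=1-\eta$ and $w=\eta$. Their matrices $S$ are stochastic, with all entries in the hub's column at least $1-\eta$. They thus lie in $\mathbb S(\eta,\nu)$, and \eqref{eq:sup} applies. If $\rho>1$, Lemma~\ref{le4} gives $\varrho_{N,n}>1$ for some $N$ and $n$. By the Berger--Wang theorem, some finite product of maps in $\mathcal M_{N,n}$ has spectral radius greater than one. Repeating it gives a divergent periodic network.

4) By 1) and 2), such constants exist exactly when $\rho(h)<1$. If $\rho(h)<1$, then $g(h)\ge1-h\cos\theta$ gives $q<\cos\theta$, and $g(h)^2<(1-hq)^2$ is the bound on $h$. Conversely, \eqref{eq:iff} gives $g(h)^2<(1-hq)^2$ and $hq\le2q/(1+q)<1$. Hence $\rho(h)<1$.
\end{IEEEproof}

\begin{remark}
If $q<\cos\theta$, then $\rho$ is minimized at $h=\cos\theta-q\sin\theta/\sqrt{1-q^2}$, where it equals $\sin(\theta+\arcsin q)$. Neither value depends on the number of agents.
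\end{remark}

\begin{remark}\label{re:common}
Suppose that at each step all agents have the same rotation. Then the last term of \eqref{eq:split} is a common translation, and the factor improves to $g(h)+h\eta$. The wheels show that this is the exact worst-case rate in every dimension $n\ge2$. The term $h(\nu-\eta)\sin\theta$ is thus due to the differences between the frames.
\end{remark}

The next theorem replaces \cite[Theorem 1]{Li}. For a fixed $n$, let $\theta_c$ be the supremum of the angles $\theta$ for which some constant $h>0$ makes every network satisfying Assumption~\ref{as2} achieve the formation exponentially.

\begin{theorem}\label{th2}
Consider the networks that satisfy Assumption~\ref{as2}, with arbitrary $R^i_k\in\SO_\theta(n)$. Put $\kappa=1-\alpha-\beta$ and $\bar q=1-2\alpha+\beta+\alpha\sin\theta$.
\begin{enumerate}
\item We have $r(x_{k+1})\le\big(g(\kappa h_k)+h_k\bar q\big)r(x_k)$. Suppose that
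\begin{equation}\label{eq:src}
\kappa(1-\cos\theta)+\alpha\sin\theta<\alpha-2\beta,
\end{equation}
and that all $h_k$ lie in a compact subset of $(0,\bar h)$, where $\bar h=2(\kappa\cos\theta-\bar q)/(\kappa^2-\bar q^2)$. Then the formation is achieved exponentially, with constants independent of $N$ and $n$.
\item Let $\alpha\le1/5$ and $m=2\lfloor(1-\alpha)/(2\alpha)\rfloor$. Suppose that some multiple $\phi\in(0,\theta]$ of $2\pi/m$ satisfies $\kappa(1-\cos\phi)>\alpha-2\beta$. Then, in every dimension $n\ge2$, a constant network of $m+1$ agents diverges whenever $\sum_kh_k=\infty$.
\item As $\alpha\to0$, uniformly in $\beta\in[0,\alpha/2)$ and $n\ge2$,
\[
\theta_c=\sqrt{2(\alpha-2\beta)}+O(\alpha).
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) The matrices $A^+=(1-\alpha)I-\mathcal L_k^+$ and $A^-=\beta I-\mathcal L_k^-$ are nonnegative, with row sums $1-\alpha$ and $\beta$. Any two rows of $A^+$ have entries at least $\alpha$ in a common column, so their $\ell_1$ distance is at most $2(1-2\alpha)$. Two rows of $A^-$ are at distance at most $2\beta$. Hence
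\[
I-\frac{\mathcal L_k}{\kappa}=\frac{A^+-A^-}{\kappa}\in\mathbb S\Big(\frac{1-2\alpha+\beta}{\kappa},\frac{1-\alpha+\beta}{\kappa}\Big),
\]
and the first parameter is less than one because $2\beta<\alpha$. Replacing $(\mathcal L_k,h_k)$ by $(\mathcal L_k/\kappa,\kappa h_k)$ leaves \eqref{eq:sys} unchanged. Theorem~\ref{th1} then applies with $q=\bar q/\kappa$, and \eqref{eq:iff} becomes \eqref{eq:src} together with $h<\bar h$. By continuity, the factor is bounded away from one on compact subsets of $(0,\bar h)$.

2) Take the wheel with $a_0=a=\alpha$, $w=1-2\alpha$, $b=\beta$ and $\psi=\phi$. The weight bounds hold because $m\alpha\le1-\alpha$ and $w\ge\alpha$. Two ring agents share the hub, and the hub shares agent $j+s$ with agent $j$. So Assumption~\ref{as2} holds. By \eqref{eq:mu},
\begin{equation}\label{eq:re}
|\mu(h)|\ge\operatorname{Re}\mu(h)=1+h\big[\kappa(1-\cos\phi)-(\alpha-2\beta)\big],
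\end{equation}
which gives divergence.

3) The left side of \eqref{eq:src} is less than $(\theta+\alpha)^2/2$, so $\theta_c\ge\sqrt{2(\alpha-2\beta)}-\alpha$. For small $\alpha$, part 2) gives
\[
\theta_c\le\arccos\Big(1-\frac{\alpha-2\beta}{\kappa}\Big)+\frac{2\pi}{m}=\sqrt{2(\alpha-2\beta)}+O(\alpha).
\]
\end{IEEEproof}

The square-root law persists when the graphs are connected only over time.

\begin{theorem}\label{th3}
Consider the networks that satisfy Assumption~\ref{as3}, with arbitrary $R^i_k\in\SO_\theta(n)$, and put $\chi=\tau\theta^2$.
\begin{enumerate}
\item If $\chi\le1/40$, then $r(x_{(l+1)T})\le\Gamma\,r(x_{lT})$ for all $l$, where
\[
\Gamma=e^{\chi/2+2\sigma}-\delta+10\,\delta^{3/4}\sqrt\chi .
\]
If also $\Gamma<1$, then the formation is achieved exponentially.
\item For each $\epsilon\in(0,1)$ there is $\delta_0>0$, depending only on $\epsilon$, such that the following holds for $\delta\le\delta_0$. If
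\[
\tfrac12\tau\theta^2+2\sigma\le(1-\epsilon)\delta,
\]
then every such network achieves the formation exponentially, with $\Gamma\le1-\epsilon\delta/2$. If $\frac12\tau\theta^2+2\sigma\ge(1+\epsilon)\delta$, then some constant planar network with $h_k\equiv1$ satisfies Assumption~\ref{as3} and diverges.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) All operator norms here are induced by $r$. Write the one-step map as $M_k+D_k$, where $M_k$ is the update with the negative weights deleted. Since $|x^j-x^i|\le2r(x)$, we have $\|D_k\|\le2\sigma/T$. Put $\gamma^i_k=h_k\sum_j(a^{ij}_k)_+$. If $|x^j|\le1$ for all $j$, then Proposition~\ref{pr1} and the bound $g(t)^2\le(1-t)^2+t\theta^2$ give
\[
|(M_kx)^i|\le g(\gamma^i_k)+\gamma^i_k\le1+\frac{\gamma\theta^2}{2(1-\gamma)}\le e^{\chi/(2T)} .
\]
So $\|M_k\|\le e^{\chi/(2T)}$. Expand the product of the maps $M_k+D_k$ over a window. It differs from $\Psi$ by a map of norm at most
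\[
\big(e^{\chi/(2T)}+2\sigma/T\big)^T-e^{\chi/2}\le e^{\chi/2+2\sigma}-e^{\chi/2}.
\]
Adding the bound of Lemma~\ref{le5} gives $\Gamma$. Inside a window the radius grows by a factor of at most $e^{\chi/2+2\sigma}$, so $\Gamma<1$ implies exponential convergence.

2) In the first case $\chi\le2\delta$. For small $\delta$, part 1) applies and gives $\Gamma\le1-\epsilon\delta+\delta^2+15\delta^{5/4}\le1-\epsilon\delta/2$.

In the second case, decreasing $\theta$ and $\sigma$ only shrinks the class of networks, so we may assume $\chi/2+2\sigma=(1+\epsilon)\delta$. Then $\theta^2\le\chi\le4\delta$ and $\sigma\le\delta$. Take wheels with
\[
\phi=\theta,\quad a_0=0,\quad a=1-(1-\delta)^{1/T},\quad w=\gamma-a,\quad b=\sigma/T .
\]
Here $Ta\le-\ln(1-\delta)=\delta+O(\delta^2)$ and $T\gamma\ge1/2$, and all implied constants are absolute. So $w>0$ for small $\delta$, and $b/\gamma=O(\delta)$. In the product of $T$ matrices $P_k$, each entry in the hub's column is at least $1-(1-a)^T=\delta$. Thus Assumption~\ref{as3} holds. Since $g(t)^2=(1-t)^2+2t(1-\cos\theta)$, equation \eqref{eq:sup} gives
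\[
\sup_{m,s}|\mu(1)|=g(\gamma-b)+\gamma-a+b=1+2b-a+\frac{\chi}{2T}\big(1+O(\delta)\big)\ge1+\frac{\epsilon\delta-O(\delta^2)}{T}.
\]
This exceeds one for small $\delta$, so some wheel diverges.
\end{IEEEproof}

\section{Example}\label{sec:ex}
Let $\alpha=0.04$ and $\beta=0.005$, so that $\kappa=0.955$. Consider the planar wheel with $24$ ring agents. The hub gives weight $0.04$ to each of them. Ring agent $j$ gives weight $0.04$ to the hub, $0.92$ to agent $j+1$, and $-0.005$ to agent $j+13$. Every frame is misaligned by $15^\circ$. With $h_k\equiv1/50$, all hypotheses of \cite[Theorem 1]{Li} hold. However, \eqref{eq:re} gives $|\mu(h)|>1+0.0025h$ for every $h>0$, so the network diverges. The step that fails in \cite{Li} is Lemma 6 there, which claims the factor $1-(\alpha-2\beta)h_k$ regardless of the rotations.

For the same $\alpha$ and $\beta$, the left side of \eqref{eq:src} at $\theta=12^\circ$ is less than $0.0292$, while $\alpha-2\beta=0.03$. Hence $12^\circ\le\theta_c\le15^\circ$ in every dimension. At $\theta=8^\circ$ one finds $\bar h>0.65$ for any number of agents, compared with $1/(2N)=0.02$ for the $25$ agents above.

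To illustrate Theorem~\ref{th1}, take $\eta=1/2$ and $\nu=1$. By \eqref{eq:iff}, the dimension-free critical angle is exactly $\arctan(3/4)\approx36.9^\circ$. If all agents have the same rotation, it is $60^\circ$ by Remark~\ref{re:common}.

\section{Conclusion}
We have found the exact dimension-free rate of the linear formation protocol under bounded time-varying misalignment, for coupling matrices with given bounds on the ergodic coefficient and the absolute row sums. The result corrects the main theorem of \cite{Li}, extends it to $\SO(n)$, and removes the dependence on $N$ from the sampling interval and the rate. For neighbor shared graphs and for graphs connected over windows, the tolerable angle follows a square-root law in the weak mixing limit, with a constant that is sharp in the plane. The exact value of $\varrho_n$ for a fixed $n$ remains open.

\section{Appendices}
\subsection{Proofs of Lemmas \ref{le1} and \ref{le2}}\label{ap1}
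\begin{IEEEproof}[Proof of Lemma \ref{le1}]
\emph{Step I: scalars.} Let $\zeta\in\R^N$ be nonzero, and put $\bar\zeta=\sum_i\zeta^i$. If $\bar\zeta=0$, then with $m=\|\zeta\|_1/2$,
\[
(S^T\zeta)^j=\frac1m\sum_{i,l}\zeta^i_+\zeta^l_-(S^{ij}-S^{lj}).
\]
Hence $\|S^T\zeta\|_1\le2m\eta=\eta\|\zeta\|_1$. Otherwise, we may assume $\bar\zeta>0$. Put $\zeta''=\bar\zeta\,\zeta_+/\|\zeta_+\|_1$ and $\zeta'=\zeta-\zeta''$. Then $\zeta'$ has sum zero, $\|\zeta'\|_1=\|\zeta\|_1-\bar\zeta$, and $\|\zeta''\|_1=\bar\zeta$. So $\|S^T\zeta\|_1\le\eta(\|\zeta\|_1-\bar\zeta)+\nu\bar\zeta$.

\emph{Step II: vectors.} Let $\omega$ be a standard Gaussian vector in $\R^n$. Apply Step I to $\zeta^i=\langle\omega,z^i\rangle$, take expectations, and use $\E|\langle\omega,y\rangle|=\sqrt{2/\pi}\,|y|$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{le2}]
The function $\sum_i\langle z^i,(Sx)^i-c\rangle$ is affine in each of $z$ and $c$. The minimax theorem gives
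\begin{align*}
\min_{|c|\le\nu-\eta}\max_i|(Sx)^i-c|&=\max_{\|z\|_1\le1}\ \min_{|c|\le\nu-\eta}\sum_i\langle z^i,(Sx)^i-c\rangle\\
&=\max_{\|z\|_1\le1}\Big[\langle S^Tz,x\rangle-(\nu-\eta)\Big|\sum_iz^i\Big|\Big].
\end{align*}
Since $\langle S^Tz,x\rangle\le\|S^Tz\|_1$, Lemma~\ref{le1} bounds this by $\eta$.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{le3}}\label{ap2}
\begin{IEEEproof}
For distinct agents $j$ and $j'$, let $\pi(j,j')$ be the row vector with entry $(1+1/\nu)/2$ at $j$, entry $-(1-1/\nu)/2$ at $j'$, and zeros elsewhere. Its sum is $1/\nu$ and its $\ell_1$ norm is one. If $x^j=y$ and $x^{j'}=-y$, then $\pi(j,j')x=y$.

We use induction on $k$. For $k=0$, place agent $l$ at $u_l$ and the remaining agents at $0$. For the step from $k$ to $k+1$, the given vectors $u_l$ are orthogonal to $\mathbf e=\mathbf e_{n-k}$. Let $Q_l\in\SO_\theta(n)$ rotate the plane spanned by $\mathbf e$ and $u_l$ so that
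\[
Q_l\mathbf e=\cos\theta\,\mathbf e+\sin\theta\,u_l,
\]
and let it fix the orthogonal complement. On this plane, $I-h_kQ_l$ is $g(h_k)>0$ times a rotation. So the plane contains unit vectors $f_l$ and $v_l$ with
\[
(I-h_kQ_l)f_l=g(h_k)u_l,\qquad Q_lv_l=u_l .
\]
Apply the induction hypothesis to the $3m+2$ vectors $f_1,\dots,f_m,\pm v_1,\dots,\pm v_m,\pm\mathbf e$. This requires $N\ge3^k(3m+3)-1$, as assumed. After a translation and a division by $\Pi_k$, agent $l\le m$ is at $f_l$ at step $k$, some agents $j_l,j_l'$ are at $v_l,-v_l$, and some agents $j_0,j_0'$ are at $\mathbf e,-\mathbf e$.

For $l\le m$, set $Q^l_k=Q_l$ and let row $l$ of $S_k$ be
\[
\eta\,\pi(j_l,j_l')+(\nu-\eta)\,\pi(j_0,j_0').
\]
Give every other agent the row and the rotation of agent $1$. Each row has sum one and $\ell_1$ norm at most $\nu$, and any two rows are at distance at most $2\eta$. So $S_k\in\mathbb S(\eta,\nu)$, and it equals $I-\mathcal L_k$ for the weights $a^{ij}_k=S_k^{ij}$, $i\ne j$. Agent $l\le m$ moves to
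\[
(I-h_kQ_l)f_l+h_kQ_l\big(\eta v_l+(\nu-\eta)\mathbf e\big)=\rho(h_k)u_l+h_k(\nu-\eta)\cos\theta\,\mathbf e .
\]
The last term does not depend on $l$. Undoing the normalization completes the induction.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{le4}}\label{ap3}
\begin{IEEEproof}
Write $\rho=\rho(h)$ and $\mathcal C=\operatorname{conv}(\mathcal M_{N,n}\cup-\mathcal M_{N,n})$. By Lemma~\ref{le3}, there are a product $F$ of $n-1$ maps in $\mathcal M_{N,n}$ and a state $x_0$ with $r(x_0)\le1$, such that $y=Fx_0$ satisfies $y^1-y^2=2\rho^{n-1}\mathbf e_1$. In particular, $r(x_0)>0$.

Let all rows of $S$ equal $\nu\pi(1,2)$, and let all rows of $S'$ equal $\nu\pi(2,1)$. Both matrices lie in $\mathbb S(\eta,\nu)$. Choose any $Q^1,\dots,Q^N\in\SO_\theta(n)$. Let $M$ and $M'$ be the one-step maps with these rotations and with $S$ and $S'$, respectively. Then $\frac12(M-M')\in\mathcal C$ and
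\[
\big(\tfrac12(M-M')y\big)^i=h\nu\rho^{n-1}Q^i\mathbf e_1 .
\]
The convex hull of $\{Q\mathbf e_1:Q\in\SO_\theta(n)\}$ is the solid cap $\{u:|u|\le1,\ \langle u,\mathbf e_1\rangle\ge\cos\theta\}$. This cap contains the ball of radius $\sin^2(\theta/2)$ centered at $\cos^2(\theta/2)\mathbf e_1$. So it contains all the points of some translate of $\sin^2(\theta/2)x_0$.

The $Q^i$ can be chosen independently, and the convex hull of a Cartesian product is the product of the convex hulls. Hence some $G\in\mathcal C$ satisfies
\[
GFx_0=h\nu\sin^2(\theta/2)\rho^{n-1}x_0
\]
modulo translations. The map $GF$ is a product of $n$ elements of $\mathcal C$, and $\mathcal C$ has joint spectral radius $\varrho_{N,n}$. The claim follows.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{le5}}\label{ap4}
\begin{IEEEproof}
Number the steps of the window from $0$ to $T-1$. Let $M_k$ be the update with the negative weights deleted, so that $\Psi=M_{T-1}\cdots M_0$. Put $\Phi=P_{T-1}\cdots P_0$. The map $\Psi$ commutes with translations. By \eqref{eq:r}, it suffices to bound $\|\Psi^Tz\|_1$ by the stated factor times $\|z\|_1$ whenever $\sum_iz^i=0$.

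\emph{Step I: a martingale representation.} Put $\gamma^i_k=h_k\sum_j(a^{ij}_k)_+$. The $(i,j)$ block of $M_k$ is $P_k^{ij}\big(I+\xi^{ij}_k(Q^i_k-I)\big)$, where $\xi_k^{ij}=1$ for $j\ne i$ and $\xi_k^{ii}=-\gamma^i_k/(1-\gamma^i_k)$. These numbers satisfy
\begin{equation}\label{eq:xi}
|\xi^{ij}_k|\le1,\qquad\sum_jP_k^{ij}\xi_k^{ij}=0,\qquad\sum_jP_k^{ij}(\xi_k^{ij})^2=\frac{\gamma^i_k}{1-\gamma^i_k}\le\frac\tau T .
\end{equation}
Fix an agent $i$ and a vector $u$, and let $J_0=i$ and $Z_0=u$. For $t=0,\dots,T-1$ and $k=T-1-t$, draw $J_{t+1}$ from row $J_t$ of $P_k$, and set
\[
Z_{t+1}=Z_t+\Delta_t,\qquad\Delta_t=\xi_k^{J_tJ_{t+1}}(Q_k^{J_t}-I)^TZ_t .
\]
Expanding the matrix products gives $\Pr(J_T=j)=\Phi^{ij}$ and $(\Psi^{ij})^Tu=\E[Z_T\mathbf 1_{\{J_T=j\}}]$, where $\Psi^{ij}$ is the $(i,j)$ block of $\Psi$.

\emph{Step II: moments.} Let $|u|=1$, $Y_t=Z_t-u$ and $v=\chi/T$. By \eqref{eq:xi} and Proposition~\ref{pr1}, given the past, $\Delta_t$ has mean zero, second moment at most $v|Z_t|^2$, and fourth moment at most $v\theta^2|Z_t|^4$. Hence $\E|Z_t|^2\le e^\chi$ and $\E|Y_t|^2\le e^\chi-1$. For all vectors $Y$ and $\Delta$,
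\[
|Y+\Delta|^4\le|Y|^4+4|Y|^2\langle Y,\Delta\rangle+8|Y|^2|\Delta|^2+3|\Delta|^4 .
\]
Also, $|Z_t|^2\le2(1+|Y_t|^2)$ and $|Z_t|^4\le8(1+|Y_t|^4)$. Since $\theta^2\le\chi\le1/40$, the numbers $F_t=\E|Y_t|^4$ satisfy
\[
F_{t+1}\le F_t+16v(e^\chi-1+F_t)+24v\theta^2(1+F_t)\le(1+17v)F_t+41v\chi .
\]
As $F_0=0$, we get $F_T\le41\chi^2e^{17\chi}\le64\chi^2$.

Now start from $J_0=i$ and $Z_0=z^i$. Put $z^{ij}=\E[Z_T\mid J_T=j]$, with $z^{ij}=z^i$ if $\Phi^{ij}=0$. Step I, homogeneity and Jensen's inequality give
\begin{equation}\label{eq:mom}
(\Psi^Tz)^j=\sum_i\Phi^{ij}z^{ij},\qquad\sum_j\Phi^{ij}|z^{ij}|\le e^{\chi/2}|z^i|,\qquad\sum_j\Phi^{ij}|z^{ij}-z^i|^4\le64\chi^2|z^i|^4 .
\end{equation}

\emph{Step III: cancellation.} Fix $\omega\in\R^n$, and put $\zeta^i=\langle\omega,z^i\rangle$ and $\zeta^{ij}=\langle\omega,z^{ij}\rangle$. Then $\sum_i\zeta^i=0$. We construct a matrix $B$ with
\begin{equation}\label{eq:B}
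0\le B^{ij}\le\Phi^{ij},\qquad\sum_jB^{ij}=\delta,\qquad\sum_iB^{ij}\zeta^i=0 .
\end{equation}
Since $\Phi$ is stochastic and $\eta(\Phi)\le1-\delta$, for each pair $(i,l)$ there are numbers $0\le c^{il}_j\le\min\{\Phi^{ij},\Phi^{lj}\}$ with $\sum_jc^{il}_j=\delta$. With $m=\|\zeta\|_1/2$, set
\[
B^{ij}=\frac1m\sum_l\zeta^l_-c^{il}_j\ \text{ if }\zeta^i>0,\qquad B^{ij}=\frac1m\sum_l\zeta^l_+c^{li}_j\ \text{ if }\zeta^i<0,\qquad B^{ij}=\delta\Phi^{ij}\ \text{ if }\zeta^i=0 .
\]
The first two properties in \eqref{eq:B} follow from $\sum_l\zeta^l_\pm=m$. For the third, the positive and the negative entries of $\zeta$ contribute $\pm\frac1m\sum_{i,l}\zeta^i_+\zeta^l_-c^{il}_j$, and these cancel.

By \eqref{eq:B}, $\sum_i\Phi^{ij}\zeta^{ij}=\sum_i(\Phi^{ij}-B^{ij})\zeta^{ij}+\sum_iB^{ij}(\zeta^{ij}-\zeta^i)$. Using $|\zeta^{ij}|\ge|\zeta^i|-|\zeta^{ij}-\zeta^i|$ and then H\"older's inequality, we obtain
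\begin{align*}
\sum_j\Big|\sum_i\Phi^{ij}\zeta^{ij}\Big|&\le\sum_{i,j}\Phi^{ij}|\zeta^{ij}|-\delta\|\zeta\|_1+2\sum_{i,j}B^{ij}|\zeta^{ij}-\zeta^i|\\
&\le\sum_{i,j}\Phi^{ij}|\zeta^{ij}|-\delta\|\zeta\|_1+2\delta^{3/4}\sum_i\Big(\sum_j\Phi^{ij}|\zeta^{ij}-\zeta^i|^4\Big)^{1/4}.
\end{align*}
The last expression does not involve $B$. Average over a standard Gaussian $\omega$, using $\E|\langle\omega,y\rangle|=\sqrt{2/\pi}\,|y|$, $\E\langle\omega,y\rangle^4=3|y|^4$, and the concavity of the fourth root. With \eqref{eq:mom}, this gives
\[
\|\Psi^Tz\|_1\le\Big(e^{\chi/2}-\delta+\sqrt{2\pi}\,192^{1/4}\,\delta^{3/4}\sqrt\chi\Big)\|z\|_1 .
\]
Since $\sqrt{2\pi}\,192^{1/4}<10$, the proof is complete.
\end{IEEEproof}

\end{document}
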